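# A Quartic Barrier for Linear, Size-Free and Initialization-Free Nash Seeking with Bounded States in Price based Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nash seeking strategy of Ye and Hu for heating, ventilation and air conditioning (HVAC) systems works from any initial state and keeps its states bounded. This paper determines the cost in time of these two properties, for the game without consumption constraints. We study linear protocols in which all users run one rule with finitely many states, interact through the graph Laplacian, and use coefficients that do not depend on the network. If such a protocol has both properties, it needs time of order $\lambda_2^{-2}$ on every undirected graph with small algebraic connectivity $\lambda_2$. On a ring of $N$ users this is of order $N^4$. On graphs of bounded degree, the strategy of Ye and Hu attains the bound. On these graphs the time drops to $O(\lambda_2^{-1})$ if one allows a special initialization, an unbounded state, states attached to links, or a coefficient tuned to $N$. Moreover, no protocol of the class keeps both properties on all rings whose link weights have an asymmetry of order $1/N$. For continuous-time linear protocols tuned to the network, we prove a trade-off between time and sensitivity that is tight up to constants.

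## I. INTRODUCTION

In price based demand response, each user's bill depends on the aggregate consumption, which no user observes. Ye and Hu [1] combined gradient play with the proportional-integral (PI) average estimator of Freeman, Yang and Lynch [2]. For HVAC systems with an inner Nash equilibrium, they proved exponential convergence when the gradient gains are small. Unlike the scheme in [3], their strategy needs no coordinated initialization, so it recovers when a state is corrupted.

The dependence of the rate on the network is left open in [1]. It turns out to be poor: the time constant on a ring is of order $N^4$, whereas ordinary consensus needs $N^2$. One might expect more states, momentum or several exchanges per step to close this gap. We prove that they cannot, unless one of the features of the strategy is given up.

**Related Work:** Linear protocols that are polynomial in the Laplacian and average correctly from any initial state were characterized in [4]. Our protocol class is modeled on theirs. The tutorial [5] compares particular estimators and tunes them using bounds on the spectrum. It is known in this literature that the neutral consensus mode must be unobservable for an estimator to forget its initial state, and unexcited for its states to stay bounded. Known alternatives to the PI estimator use a special initialization [6], a drifting state [7], or a nonlinear state on a torus [8]. A variant of [1] with network-independent gains is given in [9], and our lower bound covers it.

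The algorithm-independent lower bounds known to us are much smaller than $\lambda_2^{-2}$. They are of order $\lambda_2^{-1/2}$ for black-box procedures [10], of order $N^2$ for smooth updates with one state per node on a line [11], and of order $\lambda_2^{-1}$ over time-varying graphs [12]. If $N$ is known and initialization is allowed, averaging takes linear time [13]. On directed graphs, the PI flow can be unstable unless a gain is adapted to the graph [14], and high-order consensus laws can lose stability as the network grows [15]. The last two results concern particular laws.

The contributions are as follows.

- Every size-free linear protocol that has bounded states and reaches the equilibrium from all initial states needs time $\Omega(\lambda_2^{-2})$, whatever its number of states (Theorem 1). The bound on the rate extends to smooth nonlinear protocols that satisfy local Lipschitz estimates (Corollary 1).
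- Every such linear protocol fails on large rings with slightly asymmetric weights. The sharp threshold on the argument of the Laplacian eigenvalues is $\pi/4$ (Theorem 2).
- A continuous-time linear protocol tuned to the network can beat $\lambda_2^{-2}$ only by becoming proportionally more sensitive (Theorem 3).
- On graphs of bounded degree, the strategy of [1] matches Theorem 1, and each of four relaxations gives time $O(\lambda_2^{-1})$ (Theorem 4).

Section II collects preliminaries and Section III formulates the problem. The lower bounds are proved in Section IV and the upper bounds in Section V. Section VI gives a numerical example and Section VII concludes.

## II. PRELIMINARIES AND NOTATIONS

Norms are Euclidean, and $\mathbf 1$ is the vector of ones. The letters $K$ and $c$ denote positive constants that may change from line to line.

### A. Graph Theory

All graphs are connected and have at least two nodes. They are undirected and unweighted, except in Section IV-C, where they are weight-balanced. The Laplacian therefore satisfies $L\mathbf 1=0$ and $\mathbf 1^TL=0$.

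For an undirected graph, $\lambda_2$ is the least nonzero eigenvalue of $L$. One always has $\lambda_2\ge 4/N^2$ [16]. On the ring, $\lambda_2=2-2\cos(2\pi/N)\le4\pi^2/N^2$.

### B. Analytic Matrix Functions

We use the following fact [17, Ch. II]. Let $A(\lambda)$ be analytic near $0$, and partition the distinct eigenvalues of $A(0)$ into groups. Then an analytic change of basis near $0$ makes $A(\lambda)$ block diagonal, with one block for each group.

### C. Sequences That Cannot Decay Early

The next lemma is a soft estimate of the kind found in Turán's power sum method [18].

**Lemma 1.** Let $n\ge1$ and $\vartheta\in(0,1)$. There are $K,\sigma_0>0$ with the following property. Let $W$ be a complex square matrix of size at most $n$ whose eigenvalues have moduli in $[e^{-\sigma},1]$, where $0\le\sigma\le\sigma_0$. Then every sequence $f(t)=g^TW^th$ satisfies
$$\sup_{t\ge T}|f(t)|\ \ge\ \vartheta e^{-K\sigma T}\sup_{t\ge0}|f(t)|,\qquad T=0,1,2,\dots$$

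*Proof:* We may pad $W$ with an identity block, so that its size is $n$. We first find $\sigma_0$ such that moduli in $[e^{-\sigma_0},1]$ imply
$$\sup_{t\ge1}|f(t)|\ge\vartheta|f(0)|. \tag{1}$$
If there is no such $\sigma_0$, there are sequences $f_j$ with $f_j(0)=1$ and $|f_j(t)|<\vartheta$ for $t\ge1$. They obey monic recurrences of order $n$ whose roots approach the unit circle.

Along a subsequence, the recurrences converge and $f_j\to f$ termwise. The limit $f$ is bounded and obeys a recurrence with unimodular roots. Hence $f(t)=\sum_k a_k\omega_k^t$ with constant $a_k$ and $|\omega_k|=1$. By Dirichlet's approximation theorem, $f(t)$ comes arbitrarily close to $f(0)=1$ at times $t\ge1$. This contradicts $|f(t)|\le\vartheta$.

For $\sigma>0$, put $\Delta=\lfloor\sigma_0/\sigma\rfloor\ge\sigma_0/(2\sigma)$ and $s(T)=\sup_{t\ge T}|f(t)|$. Applying (1) to $k\mapsto f(t+k\Delta)$ gives $s(T+\Delta)\ge\vartheta s(T)$. Thus $s(T)\ge\vartheta^{1+T/\Delta}s(0)$, which is the claim. The case $\sigma=0$ follows by letting $\sigma\downarrow0$. $\square$

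## III. SYSTEM MODEL AND PROBLEM FORMULATION

In the HVAC game of [1], user $i$ chooses a consumption $l_i$ and has cost
$$\nu_i\xi_i^2(l_i-\hat l_i)^2+\Big(a\sum_jl_j+p_0\Big)l_i,\qquad a>0.$$
As in the inner equilibrium case of [1], the consumption constraints are omitted. Put
$$\alpha_i=2\nu_i\xi_i^2+a,\qquad b=aN,\qquad u_i=2\nu_i\xi_i^2\hat l_i-p_0 .$$
The private data are the $u_i$. The Nash equilibrium $l^*(u)$ is the unique solution of $\alpha_il_i+\frac bN\sum_jl_j=u_i$.

Let $z_i$ be user $i$'s estimate of the average consumption. In per capita units, the strategy of [1] is
$$\dot l_i=-k_i(\alpha_il_i+bz_i-u_i),\qquad \dot z=-z-Lz+l-L\kappa,\qquad\dot\kappa=Lz. \tag{2}$$
The gains $k_i$ absorb the small parameter of [1]. That paper uses $N$ only to convert averages into sums, so $N$ does not appear in (2).

The lower bounds already hold in the following special case.

**Assumption 1.** All $\alpha_i$ equal $\alpha$, and $\alpha,b>0$ are fixed as $N$ varies.

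If $b\le\alpha$, the condition on $a$ in [1] is satisfied. Under Assumption 1,
$$l^*(u)=\frac u\alpha-\beta\,\frac{\mathbf 1^Tu}N\mathbf 1,\qquad\beta=\frac1\alpha-\frac1{\alpha+b}>0. \tag{3}$$

**Definition 1.** *(Size-free protocol)* A size-free protocol with $m$ states per user is
$$x(t+1)=A(L)x(t)+B(L)u,\qquad l(t)=F(L)x(t)+J(L)u, \tag{4}$$
with default initial state $x(0)=E(L)u$. Here $A(L)=\sum_kA_k\otimes L^k$, where $A(\lambda)=\sum_kA_k\lambda^k$ is an entire $m\times m$ matrix function with real coefficients. The functions $B,F,J,E$ are of the same kind. They may depend on $\alpha$ and $b$, but not on $N$ or the graph.

Polynomials give the linear iterations with any fixed number of exchanges per step. A continuous-time linear protocol with constant or periodic gains takes the form (4) when sampled once per period. In particular, (2) with a common gain is size-free.

**Definition 2.** *(Correctness)* A protocol is correct on a graph $G$ if, for every $u$ and every initial state, $x(t)$ is bounded and $l(t)\to l^*(u)$.

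**Problem 1.** Among correct protocols, determine how fast the error
$$\mathcal E_G(T)=\sup_{t\ge T}\ \sup_{\|u\|=1}\|l(t)-l^*(u)\|$$
can decay, where the protocol starts from its default initial state.

**Remark 1.** A user who regards all others as copies of itself plays $u_i/(\alpha+b)$. This needs no communication and has error $\beta$. We ask how long it takes to do better.

## IV. LOWER BOUNDS FOR NASH SEEKING PROTOCOLS

Assumption 1 is in force throughout this section.

### A. Protocol Analysis

Let $Lv=\lambda v$. If $u$ and the initial state are proportional to $v$, so is the solution. For $u=v$ we get $l(t)=y(t)v$, where
$$x(t+1)=A(\lambda)x(t)+B(\lambda),\qquad y(t)=F(\lambda)x(t)+J(\lambda). \tag{5}$$
Complex data are allowed by linearity. By (3), the target value of $y$ is $1/(\alpha+b)$ for $v=\mathbf 1$ and $1/\alpha$ for $\lambda\ne0$. The lower bounds come from this jump of size $\beta$ at $\lambda=0$.

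**Lemma 2.** Suppose that a size-free protocol is correct on some graph. Near $\lambda=0$, an analytic change of basis splits $A(\lambda)$ into a block $A_s(\lambda)$, with $A_s(0)$ of spectral radius below one, and blocks
$$A_j(\lambda)=\omega_j\exp(\lambda M_j(\lambda)),\qquad|\omega_j|=1 .$$
Each $M_j$ is analytic, $M_j(0)$ has a single eigenvalue $\mu_j$, and the pairs $(\omega_j,\mu_j)$ are distinct. The corresponding parts of $B$ and $F$ satisfy:

1. $F_j=O(\lambda)$ for every $j$, and $B_j=O(\lambda)$ if $\omega_j=1$.
2. $J+F_s(I-A_s)^{-1}B_s=\frac1{\alpha+b}+O(\lambda)$.
3. If $(\omega_j,\mu_j)\neq(1,0)$, then $I-A_j$ is invertible for small $\lambda\ne0$, and $(I-A_j)^{-1}B_j=O(1)$.

*Proof:* Every graph has the mode $v=\mathbf 1$. Boundedness with $u=0$ shows that the powers of $A(0)$ are bounded. So its eigenvalues lie in the closed unit disc, and the unimodular ones are semisimple.

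The block of a unimodular eigenvalue $\omega$ thus equals $\omega I$ at $\lambda=0$. Taking a logarithm writes it as $\omega\exp(\lambda M(\lambda))$ with $M$ analytic. We split $M$ again according to the eigenvalues of $M(0)$.

With $u=0$, the output tends to zero from every initial state, so $F_j(0)=0$. If $\omega_j=1$, then at $\lambda=0$ the $j$th component of (5) is $x_j(0)+tB_j(0)$. It is bounded, so $B_j(0)=0$. This proves 1).

At $\lambda=0$ only the stable block is seen in the output, and $y\to1/(\alpha+b)$. This gives 2).

Finally, $(I-A_j)^{-1}$ is $O(1)$ if $\omega_j\ne1$. It is $O(1/|\lambda|)$ if $\omega_j=1$ and $\mu_j\neq0$. Together with 1), this gives 3). $\square$

### B. Undirected Graphs

**Theorem 1.** Fix a size-free protocol and $\theta\in(0,1)$. There are $K,\lambda_0>0$ such that the following hold for every undirected graph $G$ with $\lambda_2\le\lambda_0$ and every integer $T\ge0$.

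(a) If the protocol is correct on $G$, then
$$\mathcal E_G(T)\ge\theta\beta\,e^{-K\lambda_2^2T}.$$

(b) Suppose only that $A(L)$ has spectral radius at most one and that, for every $u$, $l(t)\to l^*(u)$ from the default initial state. Then
$$\mathcal E_G(T)\ge\theta\beta\,e^{-K\lambda_2T}.$$

In particular, a protocol that is correct on large rings needs time $\Omega(N^4)$ to reach any fixed accuracy below $\beta$.

*Proof:* Put $\lambda=\lambda_2$, let $u$ be a unit eigenvector for $\lambda$, and fix $\vartheta<1$ with $\vartheta^2>\theta$. In both cases the eigenvalues of $A(\lambda)$ lie in the closed unit disc.

(a) Apply Lemma 2. For $\lambda_0$ small, the condition on the eigenvalues forces $\operatorname{Re}\mu_j\le0$ for all $j$. Call block $j$ *damped* if $\operatorname{Re}\mu_j<0$, and *slow* if $\operatorname{Re}\mu_j=0$.

*Stable and damped blocks:* Such a block contributes
$$F_j(I-A_j)^{-1}B_j+F_jA_j^t\big(E_j-(I-A_j)^{-1}B_j\big) \tag{6}$$
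to $y(t)$. Its powers satisfy $\|A_j^t\|\le Ke^{-c\lambda t}$, uniformly for small $\lambda$. By Lemma 2, the second term in (6) is therefore $O(e^{-c\lambda t})$. For a damped block, the first term is $O(\lambda)$. Hence
$$y(t)-\frac1\alpha=f(t)+O(e^{-c\lambda t}), \tag{7}$$
where $f$ is the sum of a constant $-\beta+O(\lambda)$ and the outputs of the slow blocks. At $t=0$ these outputs are $F_jE_j=O(\lambda)$. Thus $f(0)=-\beta+O(\lambda)$.

*Slow blocks:* For a slow block, $\operatorname{Re}\operatorname{tr}M_j(0)=0$, so
$$\log|\det A_j(\lambda)|=\lambda\operatorname{Re}\operatorname{tr}M_j(\lambda)=O(\lambda^2).$$
No eigenvalue has modulus above one. Therefore *every* eigenvalue of a slow block has modulus at least $e^{-K\lambda^2}$.

Adjoin one constant state to the slow blocks. Then $f$ has the form in Lemma 1, with $n=m+1$ and $\sigma=K\lambda^2$. With (7), this gives
$$\mathcal E_G(T)\ge\vartheta\big(\beta-O(\lambda)\big)e^{-K\lambda^2T}-O(e^{-c\lambda T}).$$
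Let $T_0=\lceil\lambda^{-3/2}\rceil$. Uniformly in $T\ge T_0$, the last term is $o(1)e^{-K\lambda^2T}$ as $\lambda\to0$. For $T<T_0$, we have $\mathcal E_G(T)\ge\mathcal E_G(T_0)\ge\vartheta\beta-o(1)$. This proves (a).

(b) Split $A$ into $A_s$ and one block $A_c$ containing all unimodular eigenvalues of $A(0)$. Since $|\det A_c(\lambda)|=1+O(\lambda)$, the eigenvalues of $A_c(\lambda)$ have moduli in $[e^{-K\lambda},1]$.

As above, $y(t)-1/\alpha=f(t,\lambda)+O(e^{-ct})$, where $f$ is a constant plus the output of $A_c$. Convergence in the mode $\mathbf 1$ gives $f(t,0)\to-\beta$. Fix $t_0$ with $|f(t_0,0)|>\vartheta\beta$. By continuity, the same inequality holds for small $\lambda$. Lemma 1 now gives
$$\mathcal E_G(T)\ge\vartheta^2\beta e^{-K\lambda T}-O(e^{-cT}).$$
Conclude as before, with $T_0=\lceil\lambda^{-1/2}\rceil$. $\square$

**Corollary 1.** Consider the protocol
$$\dot x_i=\phi(x_i,(Lx)_i,u_i),\qquad l_i=\chi(x_i,(Lx)_i,u_i),$$
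where $\phi,\chi$ are $C^1$ maps independent of the network and $\phi(x^\circ,0,u^\circ)=0$. There are $K,\lambda_0>0$ with the following property.

Let $G$ be undirected with $\lambda_2\le\lambda_0$, and put $d=\|x(0)-x^\circ\otimes\mathbf 1\|+\|u-u^\circ\mathbf 1\|$. Suppose that, for some $M,\rho>0$, all sufficiently small $d$ and all $t\ge0$,
$$\|x(t)-x^\circ\otimes\mathbf 1\|\le Md,\qquad\|l(t)-l^*(u)\|\le Me^{-\rho t}d .$$
Then $\rho\le K\lambda_2^2$. The constant $M$ may depend on $G$ in any way.

*Proof:* Divide both estimates by $d$ and let $d\to0$ at fixed $t$. The linearization satisfies the same estimates, so its sampled form, with $E=0$, is a size-free protocol that is correct on $G$. Theorem 1(a) gives $\theta\beta e^{-K\lambda_2^2T}\le Me^{-\rho T}$ for all $T$. $\square$

**Remark 2.** The proofs use only that the target is a multiple of $u$ plus a nonzero multiple of its average. They apply unchanged to average estimation and to distributed minimization of $\sum_i(x-u_i)^2$.

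### C. Directed Graphs

Other communication conditions are listed as future work in [1]. For $0\le\psi<\pi/2$, let $G_{N,\psi}$ be the ring with
$$(Lx)_i=(1+\epsilon)(x_i-x_{i+1})+(1-\epsilon)(x_i-x_{i-1}),\qquad\epsilon=\tan\psi\,\tan\frac\pi N,$$
where $N\ge4$ is large enough that $\epsilon<1$. Its eigenvalues are $2-2\cos k-2\mathrm i\epsilon\sin k$, with $k\in\frac{2\pi}N\mathbb Z$. The nonzero ones have arguments in $[-\psi,\psi]$. Those with $k=\mp2\pi/N$ have arguments $\pm\psi$ and tend to zero as $N\to\infty$.

**Theorem 2.** (a) For every size-free protocol and every $\psi_0\in(\pi/4,\pi/2)$, there is $\psi\in[0,\psi_0)$ such that, for all large $N$, the protocol is not correct on $G_{N,\psi}$.

(b) For every $\psi_0<\pi/4$, some size-free protocol is correct on all $G_{N,\psi}$ with $\psi\le\psi_0$.

*Proof:* (a) We may assume that the protocol is correct on infinitely many undirected rings, since otherwise $\psi=0$ works. Let $\lambda=\lambda_2$ for a large such ring, and apply Lemma 2.

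Start every block other than the one with $(\omega_j,\mu_j)=(1,0)$ at its fixed point. Together with $J$, these blocks give the constant output $1/(\alpha+b)+O(\lambda)$, which differs from $1/\alpha$. Hence a block with $(\omega_j,\mu_j)=(1,0)$ exists, and $F_j(\lambda)\neq0$ for it.

For this block put $h(\lambda)=\lambda\operatorname{tr}M_j(\lambda)$, so that $\det A_j=e^h$. Suppose that $h\equiv0$. Then all eigenvalues of $A_j(\lambda)$ are unimodular. Correctness with $u=0$ gives $F_jA_j^t\to0$, and Lemma 1 with $\sigma=0$ yields $F_j(\lambda)=0$. This is a contradiction.

Since $\operatorname{tr}M_j(0)=0$, it follows that
$$h(\lambda)=h_q\lambda^q+O(|\lambda|^{q+1}),\qquad h_q\ne0,\quad q\ge2 .$$
As $2q\psi_0>\pi$, some $\psi'\in(-\psi_0,\psi_0)$ satisfies $\operatorname{Re}(h_qe^{\mathrm iq\psi'})>0$. For large $N$, the ring $G_{N,|\psi'|}$ has a small eigenvalue $\lambda$ of argument $\psi'$. There $|\det A_j(\lambda)|>1$, so some solution grows exponentially.

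(b) Use (2) with a common gain $k$ and with $L$ replaced by $\gamma L$, for a small fixed $\gamma>0$. A mode of $\gamma L$ with eigenvalue $\lambda$ has characteristic equation
$$s\Big(s+1+\lambda+\frac{kb}{s+k\alpha}\Big)+\lambda^2=0. \tag{8}$$
At $\lambda=0$, there is a simple root at zero, and the other two roots have negative real parts. The root near zero is $-\lambda^2/(1+b/\alpha)+O(|\lambda|^3)$. Its real part is negative for small $\lambda\neq0$ with $|\arg\lambda|\le\psi_0$.

Since $|\lambda|\le6\gamma$, one choice of $\gamma$ makes all nonzero modes stable. Their equilibria have $z=0$ and $l=u/\alpha$. In the mode $\mathbf 1$, $\kappa$ is constant and $l\to u/(\alpha+b)$. The matrix $L$ is circulant, so these modes span the whole space. $\square$

### D. Protocols Tuned to the Network

The users in [1] know $N$, so their coefficients could depend on it. Consider now
$$\dot x=(A_0\otimes I+A_1\otimes L)x+(B\otimes I)u,\qquad l=(F\otimes I)x,\qquad x(0)=0, \tag{9}$$
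on an undirected graph. The number of states and all four matrices may depend on the graph. Define
$$S=\sup_{t\ge0}\Big\|A_1\!\int_0^te^{A_0\tau}B\,d\tau\Big\|,\quad R=\int_0^\infty\|Fe^{A_0t}\|\,dt,\quad H=\sup_{t\ge0}\|A_1e^{(A_0+\lambda_2A_1)t}\|.$$
The number $S$ measures the exchanged signals when all users have the same data. The number $R$ measures the accumulated effect of a common initial error on the actions. The number $H$ measures transient amplification in the mode $\lambda_2$.

**Theorem 3.** Suppose that $R,S,H$ are finite and that (9) satisfies $\|l(T)-l^*(u)\|\le\frac\beta4\|u\|$ for all $u$. Then
$$\frac\beta2\le\lambda_2RS\,(1+\lambda_2HT). \tag{10}$$
In particular, if $RS\le\beta/(4\lambda_2)$, then $RSH\cdot T\ge\beta/(4\lambda_2^2)$.

Conversely, for every $\gamma\in[\lambda_2,1]$, some correct protocol (9) reaches this accuracy with $R,H=O(1)$, $S=O(1/\gamma)$ and $T=O(\gamma/\lambda_2^2)$. The implied constants depend only on $\alpha$ and $b$.

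*Proof:* Let $\lambda=\lambda_2$, and let $x_0,x_\lambda$ be the step responses in the modes $0$ and $\lambda$. Variation of constants gives both
$$x_\lambda(t)-x_0(t)=\lambda\int_0^te^{(A_0+\lambda A_1)(t-\tau)}A_1x_0(\tau)\,d\tau$$
and
$$x_\lambda(t)-x_0(t)=\lambda\int_0^te^{A_0(t-\tau)}A_1x_\lambda(\tau)\,d\tau .$$
The first identity gives $\|A_1x_\lambda(t)\|\le S(1+\lambda Ht)$. The second then gives $|Fx_\lambda(T)-Fx_0(T)|\le\lambda RS(1+\lambda HT)$. The two targets differ by $\beta$, so the left side is at least $\beta/2$. This proves (10).

For the converse, take
$$\dot\zeta=u-\gamma\zeta-2L\zeta-L\eta,\qquad\dot\eta=L\zeta,\qquad\dot l=-l+\frac u\alpha-\beta\big(u-L(\eta+\zeta)\big).$$
Here $R=1$ and $S=O(1/\gamma)$. When $u=0$, the quantity $\zeta^2+\eta^2$ is nonincreasing in each mode, so $H=O(1)$. The mode $\mathbf 1$ is bounded and has $l\to u/(\alpha+b)$.

In a mode $\lambda>0$, the subsystem $(\zeta,\eta)$ has poles $-s_1,-s_2$, where $s_1+s_2=\gamma+2\lambda$ and $s_1s_2=\lambda^2$. Hence $\lambda^2/(\gamma+2\lambda)\le s_1<\lambda<s_2$. The step response of $u-\lambda(\eta+\zeta)$ is
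$$\frac{s_2-\lambda}{s_2-s_1}e^{-s_1t}+\frac{\lambda-s_1}{s_2-s_1}e^{-s_2t}\in[0,e^{-s_1t}].$$
So the protocol is correct, and its error from the zero state is $O(e^{-\lambda_2^2t/(3\gamma)})\|u\|$. $\square$

## V. MATCHING STRATEGIES FOR A NETWORK OF HVAC SYSTEMS

Assumption 1 is now dropped, and the graph is undirected. We compare five strategies of the form
$$\dot l_i=-k_i(\alpha_il_i+bz_i-u_i),\qquad\dot z=-z-Lz+l-v. \tag{11}$$

| | Integral term $v$ | Feature given up | $\varphi$ |
|---|---|---|---|
| (a) | $v=L\kappa,\ \ \dot\kappa=Lz$ | none; this is (2) | $\lambda_2^2$ |
| (b) | $\dot v=Lz,\ \ \mathbf 1^Tv(0)=0$ | arbitrary initial state | $\lambda_2$ |
| (c) | $v=L\kappa,\ \ \dot\kappa=z$ | bounded states | $\lambda_2$ |
| (d) | $v_i=\frac12\sum_{j\sim i}(\kappa_{ij}-\kappa_{ji}),\ \ \dot\kappa_{ij}=z_i-z_j$ | no states on links | $\lambda_2$ |
| (e) | $v=L(\eta+\zeta),\ \ \dot\zeta=z-\gamma\zeta-L\zeta,\ \ \dot\eta=L\zeta$ | independence of $N$, if $\gamma=N^{-2}$ | $\frac{\lambda_2^2}{\gamma+\lambda_2}$ |

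The estimators in (b)–(d) are standard forms of integral action; see [5]–[7]. In (e), $\gamma\in(0,1]$, and the choice $\gamma=N^{-2}$ gives $\varphi\ge\lambda_2/2$ on every graph.

**Theorem 4.** Let $G$ have maximum degree at most $d$, let $b>0$, and let $\alpha_i,k_i\in[c_1,c_2]$ with $c_1>0$. There are $K,c>0$, depending only on $d,b,c_1,c_2$, such that each of the five strategies satisfies
$$\|l(t)-l^*(u)\|\le Ke^{-c\varphi t}\big(\|x(0)\|+\|u\|\big).$$
Here $x$ is the full state. The initial state is arbitrary except in (b), and all states are bounded except in (c).

Thus (2) attains the order in Theorem 1(a), and strategies (b) and (c) attain the order in Theorem 1(b).

*Proof:* The Lyapunov function is built from a Brayton–Moser mixed potential [19].

*Common form:* In (a)–(d), put $w=v$ and $p=0$, and omit all terms containing $p$. Then $\dot w=\Phi z$, where $\Phi=L^2$ in (a) and $\Phi=L$ in (b)–(d). In (e), put
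$$\Theta=\gamma I+L,\quad\Gamma=(\gamma L\Theta^{-1})^{1/2},\quad\Phi=L^2\Theta^{-1},\quad w=L\eta+\Phi\zeta,\quad p=\Gamma\zeta .$$
Then $v=w+\Gamma p$, $\dot w=\Phi z$ and $\dot p=\Gamma z-\Theta p$. In every case, $w$ and $p$ are orthogonal to $\mathbf 1$, and $\varphi$ is the least nonzero eigenvalue of $\Phi$.

The equilibrium is $l=l^*$, $z=z^*=\frac{\mathbf 1^Tl^*}N\mathbf 1$, $w=l^*-z^*$ and $p=0$. Its norm is at most $K\|u\|$. From now on $l,z,w,p$ denote deviations from it. With $\Lambda=\operatorname{diag}\{\alpha_i\}$, $\mathbf k=\operatorname{diag}\{k_i\}$ and $r=l-w-\Gamma p$,
$$\dot z=r-(I+L)z,\quad\dot l=-\mathbf k(\Lambda l+bz),\quad\dot w=\Phi z,\quad\dot p=\Gamma z-\Theta p. \tag{12}$$

*Lyapunov function:* Define
$$P=-\tfrac12z^T(I+L)z+z^Tr+\tfrac1{2b}l^T\Lambda l+\tfrac12p^T\Theta p,$$
$$Q=\|\dot z\|^2+\dot l^T(b\mathbf k)^{-1}\dot l+z^T\Phi z+\|\dot p\|^2 .$$
Differentiation along (12) gives
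$$\dot P=2\|\dot z\|^2-Q,\qquad\tfrac12\dot Q=-\dot z^T(I+L)\dot z-\tfrac1b\dot l^T\Lambda\dot l-\dot p^T\Theta\dot p\le-\|\dot z\|^2 .$$
Hence $V=P+Q$ satisfies $\dot V\le-Q$. Completing the square in $z$ gives
$$P=\tfrac12r^T(I+L)^{-1}r-\tfrac12\dot z^T(I+L)^{-1}\dot z+\tfrac1{2b}l^T\Lambda l+\tfrac12p^T\Theta p .$$
Therefore
$$\tfrac12Q+\tfrac{c_1}{2b}\|l\|^2\ \le\ V\ \le\ Q+K\big(\|r\|^2+\|l\|^2+p^T\Theta p\big). \tag{13}$$

*Decay:* Write $z=\bar z\mathbf 1+z_\perp$ with $z_\perp\perp\mathbf 1$. Then $\|z_\perp\|^2\le Q/\varphi$. Sum the components of the first equation in (12), and substitute $l=-\Lambda^{-1}(\mathbf k^{-1}\dot l+bz)$. This yields
$$\bar z\Big(N+b\sum_i\alpha_i^{-1}\Big)=-\mathbf 1^T\big(\dot z+b\Lambda^{-1}z_\perp+(\mathbf k\Lambda)^{-1}\dot l\big).$$
So $\sqrt N|\bar z|\le K(\|\dot z\|+\|z_\perp\|+\|\dot l\|)$. Since $\varphi$ is bounded in terms of $d$, we get $\|z\|^2\le KQ/\varphi$. By (12), the same bound holds for $\|r\|^2$ and $\|l\|^2$.

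In (e), we have $p=\Theta^{-1}(\Gamma z-\dot p)$, $\Gamma\Theta^{-1}\Gamma\preceq\frac14I$ and $\dot p\perp\mathbf 1$. Hence
$$p^T\Theta p\le\tfrac12\|z\|^2+\frac{2\|\dot p\|^2}{\gamma+\lambda_2}\le KQ/\varphi .$$
Now (13) gives $V\le KQ/\varphi$, so $\dot V\le-c\varphi V$. Also $V(0)\le K(\|x(0)\|+\|u\|)^2$, because all matrices in (12) have bounded norm. The stated estimate follows from (13).

*Boundedness:* By (13), the deviations $l$, $\dot l$ and $\dot z$ decay exponentially, and hence so does the deviation $z$. In (a) and (d), $\dot\kappa$ is therefore integrable. In (b), $v$ is bounded by (11). In (e), $\zeta$ tends exponentially to $z^*/\gamma$, so $\dot\eta=L\zeta$ is integrable. $\square$

## VI. NUMERICAL EXAMPLE

Take identical users on a ring, with $b=\alpha$ and fixed gains. To leading order in $\lambda=\lambda_2$, the slowest pole is $-\lambda^2/2$ for (a) and $-\lambda/2$ for (b)–(d). For (e) it is the root of $2s^2+(2\gamma+3\lambda)s+\lambda^2=0$ closest to zero. These formulas give the following time constants.

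| $N$ | (a) | (b)–(d) | (e), $\gamma=N^{-2}$ |
|---|---|---|---|
| $100$ | $1.3\times10^5$ | $5.1\times10^2$ | $5.3\times10^2$ |
| $1000$ | $1.3\times10^9$ | $5.1\times10^4$ | $5.3\times10^4$ |

For $N=1000$, link weights of about $1\pm0.0054$ correspond to $\psi=\pi/3$. The slow root of (8) then has positive real part, so an asymmetry of about half a percent destabilizes (2).

## VII. CONCLUSIONS AND FUTURE WORK

Among size-free linear protocols with bounded states and arbitrary initialization, the strategy of Ye and Hu is optimal in order on graphs of bounded degree. Its time constant is $\Theta(\lambda_2^{-2})$. Its failure on slightly asymmetric rings is shared by the whole class. On undirected graphs of bounded degree, the knowledge of $N$ already assumed in [1] is enough for a quadratic speed-up that keeps both robustness properties, at the price of larger internal signals.

The following questions remain.

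1. Corollary 1 needs Lipschitz estimates near a rest point. It does not cover nonsmooth protocols, or protocols whose common state keeps moving, as in [8].
2. We do not claim that (d) and (e) are optimal among protocols with link states or with knowledge of $N$.
3. The upper bounds are proved without consumption constraints, and the effect of active constraints on the rate is open.

## REFERENCES

[1] M. Ye and G. Hu, "Game design and analysis for price based demand response: An aggregate game approach," arXiv:1508.02636, 2015.

[2] R. A. Freeman, P. Yang and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," *IEEE CDC*, 2006.

[3] J. Koshal, A. Nedić and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, 2016.

[4] R. A. Freeman, T. R. Nelson and K. M. Lynch, "A complete characterization of a class of robust linear average consensus protocols," *American Control Conference*, 2010.

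[5] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch and S. Martínez, "Tutorial on dynamic average consensus," *IEEE Control Systems Magazine*, vol. 39, 2019.

[6] S. S. Kia, J. Cortés and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," *Int. J. Robust and Nonlinear Control*, vol. 25, 2015.

[7] I. L. Donato Ridgley, R. A. Freeman and K. M. Lynch, "Self-healing first-order distributed optimization," *IEEE CDC*, 2021.

[8] B. Van Scoy, R. A. Freeman and K. M. Lynch, "A fast robust nonlinear dynamic average consensus estimator in discrete time," *IFAC NecSys*, 2015.

[9] M. Shakarami, C. De Persis and N. Monshizadeh, "Privacy and robustness guarantees in distributed dynamics for aggregative games," arXiv:1910.13928.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

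[11] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms on the line graph," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[12] A. Sundararajan, B. Van Scoy and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

[13] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control and Optimization*, vol. 55, 2017.

[14] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[15] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[16] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs and Combinatorics*, vol. 7, 1991.

[17] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

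[18] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[19] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks I," *Quarterly of Applied Mathematics*, vol. 22, 1964.
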